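# No Tie-Free I.I.D. Law Beats the Coupon-Collector Threshold for Orthant Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We colour the pairs of an arbitrary probability space with $M$ colours, draw $N$ i.i.d. points, and put $\lambda=\binom N2/M$. For $\lambda\le M^{1/10}$ and $M\to\infty$, some colour is missed with probability at least $(1-o(1))(1-\exp(-Me^{-\lambda}))$, uniformly over the colouring and the law. Asymptotically, this is the value for $\binom N2$ independent uniform coupons. Consequently, no i.i.d. law on $\mathbb R^d$ without tied coordinates improves the antichain-direction threshold of Pan (2026), its limiting profile $\exp(-e^{-c})$, or the asymptotic sample size for identification from negative feedback. Among tie-free laws invariant under coordinate reflections, we characterise those attaining the profile. The proof uses a reverse Harris inequality for edge-disjoint graphs that requires no bound on degrees.

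**Keywords:** comparability learning, sample-size lower bounds, coupon collector, correlation inequalities, Poisson approximation

## 1 Results and scope

Pan (2026) draws $N$ i.i.d. points of $\mathbb R^d$ with independent continuous coordinates. Each pair is comparable under exactly one of $M=2^{d-1}$ classes of orthant orders. Theorem 5.1 there shows that, if $\binom N2/M-\ln M\to c$, all classes occur with probability tending to $\exp(-e^{-c})$. Theorem 6.2 there gives the same limit for identifying a hidden class from the incomparable pairs.

Counting demands only about $M$ pairs, so a factor $\ln M$ separates this threshold from the counting bound. We prove that no tie-free sampling law recovers any part of the factor, or even improves the additive constant $c$. The law may have dependent coordinates and may be chosen with knowledge of the hidden class.

**Main bound.** The obstruction applies to every symmetric measurable colouring of pairs with $M$ colours and every i.i.d. sample. With $\lambda=\binom N2/M\le M^{1/10}$ and an absolute constant $C$, Corollary 5.2 states
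$$\mathbb P(\text{some colour is missed})\ \ge\ (1-CM^{-1/100})\bigl(1-\exp(-Me^{-\lambda})\bigr).$$
Theorem 5.1 also bounds the number of missed colours from below. Theorem 5.3 gives a necessary condition and a sufficient condition for attaining the limiting profile. Constants are not optimised.

**Why a first moment is insufficient.** Missed colours can arrive in large clumps. Sample uniformly from $k$ elements and give each of the $\binom k2$ pairs its own colour. With $N=\lceil\frac32k\ln k\rceil$, every colour appears with probability at least $1-k^{-1/2}$. The expected number of missed colours is nevertheless at least $(\frac12-o(1))k^{1/2}$. A lower bound for all laws must show that such clumping never helps.

**Earlier work.** For independent coupons, the limit $\exp(-e^{-c})$ is due to Erdős and Rényi (1961), and the uniform law is optimal (Anceaume et al., 2015). For independent random *sets* of coupons, dependence within a set can accelerate collection (Falgas-Ravry et al., 2020).

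Coupons generated by pairs have been studied for particular laws. Besides Pan (2026), these include uniformly random additive bases (Sándor, 2007; Yadin, 2009; Godbole et al., 2013). We follow Godbole et al. in applying the two-moment Chen–Stein bound to monotone indicators. Their joint probabilities, and those of Pan, come from explicit calculation or from the inequalities of Janson (1990) and Suen (1990), which need overlapping pairs to be weakly dependent. An arbitrary law offers no such control. Lemmas 3.2 and 3.3 replace that step. We know of no earlier sharp lower bound valid for all laws and all pair colourings.

## 2 Setting and notation

Let $(\Omega,\mu)$ be a probability space and $\chi:\Omega^2\to\{0,1,\dots,M\}$ a symmetric measurable map, with $M\ge2$. The value $0$ means uncoloured. For independent $X_1,X_2,\dots$ with law $\mu$, put
$$Z_N=\#\{a\in[M]:\chi(X_i,X_j)\ne a\text{ for all }i<j\le N\},$$
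$$\lambda_N=\tbinom N2/M,\qquad \nu_N=Me^{-\lambda_N},\qquad c_N=\lambda_N-\ln M.$$
The count $Z_N$ is nonincreasing in $N$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\mathrm{Po}(v)$ is a Poisson variable with mean $v$.

**Defects.** Write $r_a(x)=\mu\{y:\chi(x,y)=a\}$ and $\pi_a=\mathbb Er_a(X_1)$. For real $n>0$ define
$$D_a(n)=\Bigl(\frac{n^2}{2}\Bigl(\pi_a-\frac1M\Bigr)\Bigr)^2+n\,\mathbb E\min\{nr_a(X_1),\,n^2r_a(X_1)^2\},$$
$$D(n)=\frac1M\sum_{a\in[M]}\min\{1,D_a(n)\}.$$
The first term of $D_a$ measures imbalance between colours. The second measures the tendency of pairs of colour $a$ to share a point. Both are nondecreasing in $n$.

**Orthant colouring.** For $\sigma\in\{-1,1\}^d$, write $x\preceq_\sigma y$ if $\sigma_ix_i\le\sigma_iy_i$ for all $i$. A pair without tied coordinates is comparable under exactly one class $\{\pm\sigma\}$, which we take as its colour. Tied pairs are uncoloured, and $M=2^{d-1}$.

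A law is *tie-free* if each coordinate marginal is atomless. It is a *product law* if, in addition, its coordinates are independent. Let $\operatorname{Ant}(A_N)$ be the set of directions under which $A_N=\{X_1,\dots,X_N\}$ is an antichain. For tie-free laws, $Z_N=\frac12|\operatorname{Ant}(A_N)|$ almost surely.

## 3 Tools

### 3.1 Poisson processes

Fix a measure $m$ on $\Omega$ of finite total mass $n$. Let $\xi_t$ be a Poisson process with intensity $tm$, and put $\xi=\xi_1$. Points are counted with multiplicity. We use three standard facts (Last and Penrose, 2017, Chapters 4, 19 and 20).

- *Mecke's formula.* For measurable $f\ge0$,
$$\mathbb E\sum_{x\in\xi_t}f(x,\xi_t)=t\int\mathbb Ef(x,\xi_t+\delta_x)\,m(dx).$$
- *Differentiation.* For bounded measurable $f$,
$$\frac d{dt}\mathbb Ef(\xi_t)=\int\mathbb E[f(\xi_t+\delta_x)-f(\xi_t)]\,m(dx).$$
- *Harris's inequality.* Two square-integrable functions of a Poisson process that both increase, or both decrease, when points are added have nonnegative covariance.

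A *graph* is a symmetric measurable set $G\subseteq\Omega^2$. A configuration is *$G$-free* if no two of its points form an edge. With $G(x)=\{y:(x,y)\in G\}$, define
$$w_G(x)=m(G(x)),\qquad \ell(G)=\tfrac12\int w_G\,dm,\qquad \gamma(G)=\int\min\{w_G,w_G^2\}\,dm,$$
and let $p(G)=\mathbb P(\xi\text{ is }G\text{-free})$. Thus $\ell(G)$ is the expected number of edges in $\xi$.

We also need two elementary inequalities, valid for $u\ge0$:
$$u-1+e^{-u}\ge\tfrac13\min\{u,u^2\},\tag{1}$$
$$(1-e^{-u})^2\le0.41\,u.\tag{2}$$
For (1), use $u^2/2-u^3/6$ as a lower bound when $u\le1$. When $u\ge1$, convexity gives the lower bound $u/e$.

For (2), the ratio $(1-e^{-u})^2/u$ tends to zero at $0$ and $\infty$, so it is maximal at the positive root of $e^u=1+2u$. This root exceeds $5/4$, because $e^{5/4}<7/2$. At the root the ratio equals $4u/(1+2u)^2$, which decreases for $u>1/2$. It is therefore at most $20/49<0.41$.

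### 3.2 One graph

The next lower bound refines the usual consequence of Harris's inequality. The upper bound is a truncated form of Janson's inequality.

**Lemma 3.1 (Avoiding one graph)** *Every graph satisfies*
$$-\ell(G)+\gamma(G)/9\ \le\ \ln p(G)\ \le\ -\ell(G)+\gamma(G).$$

**Proof** Write $w=w_G$. Let $Q_t$ be the law of $\xi_t$ conditioned to be $G$-free, and let $K_x$ count the points in $G(x)$. Differentiation gives
$$-\ln p(G)=\int_0^1\!\!\int Q_t(K_x\ge1)\,m(dx)\,dt.\tag{3}$$
By Harris's inequality and (1),
$$Q_t(K_x\ge1)\le1-e^{-tw(x)}\le tw(x)-\tfrac13t^2\min\{w(x),w(x)^2\}.$$
Integration proves the lower bound.

For the upper bound, use $\mathbf 1[K_x\ge1]\ge K_x-\binom{K_x}2$. Mecke's formula and Harris's inequality give
$$\mathbb E_{Q_t}K_x=t\int_{G(x)}Q_t(K_y=0)\,m(dy)\ge t\int_{G(x)}(1-tw(y))\,m(dy),$$
$$\mathbb E_{Q_t}\tbinom{K_x}2\le\tfrac12t^2w(x)^2.$$
Substitution in (3) yields $\ln p(G)\le-\ell(G)+\frac12\int w^2\,dm$.

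Apply this to the subgraph obtained by deleting all edges that meet $\{w>1\}$. Deletion cannot decrease $p$, and it reduces $\ell$ by at most $\int_{w>1}w\,dm$. The remaining degrees are at most $w\mathbf 1[w\le1]$. This gives the upper bound. ∎

### 3.3 Two disjoint graphs

Harris's inequality gives $p(G\cup H)\ge p(G)p(H)$. We bound the ratio in the other direction, using the interpolation behind the Poisson covariance identity (Last and Penrose, 2017, Chapter 20).

**Lemma 3.2 (Reverse Harris inequality)** *If $G\cap H=\emptyset$, then*
$$p(G\cup H)\le p(G)\,p(H)\,e^{\rho(G,H)},\qquad \rho(G,H)=\int(1-e^{-w_G})(1-e^{-w_H})\,dm.$$

**Proof** Let $\alpha,\beta,\beta'$ be independent Poisson processes with intensities $tm$, $(1-t)m$ and $(1-t)m$. Let $f$ indicate that $\alpha+\beta$ is $G$-free, and let $h$ indicate that $\alpha+\beta'$ is $H$-free. Then $\Phi(t)=\mathbb E[fh]$ is positive, with
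$$\Phi(0)=p(G)p(H),\qquad\Phi(1)=p(G\cup H).$$

Write $f_x,h_x$ for the indicators after adding the point $x$. Differentiating in each of the three intensities gives
$$\Phi'(t)=\int\mathbb E\bigl[(f_xh_x-fh)-(f_xh-fh)-(fh_x-fh)\bigr]\,m(dx)=\int\mathbb E[(f-f_x)(h-h_x)]\,m(dx).$$
The last product equals $fh\,\mathbf 1_{B_x}$, where $B_x$ is the event that $\alpha+\beta$ meets $G(x)$ and $\alpha+\beta'$ meets $H(x)$.

View $(\alpha,\beta,\beta')$ as one Poisson process on three copies of $\Omega$. The function $fh$ decreases and $B_x$ increases, so
$$\mathbb E[fh\mathbf 1_{B_x}]\le\Phi(t)\,\mathbb P(B_x).$$
Since $G(x)\cap H(x)=\emptyset$, the two events defining $B_x$ are independent. Hence
$$\mathbb P(B_x)=(1-e^{-w_G(x)})(1-e^{-w_H(x)}).$$
Thus $\Phi'\le\rho(G,H)\Phi$, and integration proves the claim. ∎

### 3.4 Many disjoint graphs

Inequality (2) bounds $\rho$ by $0.82$ times the larger expected edge count. Our application needs a constant below $1/2$. The next proof halves the constant for nearly all pairs of graphs, because a small vertex set cannot contain substantial edge mass from many disjoint graphs.

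**Lemma 3.3 (Total correlation)** *Let $(G_a)_{a\in S}$ be finitely many pairwise disjoint graphs with $\ell(G_a)\le L$, where $L\ge1$. Put $\rho_{ab}=\rho(G_a,G_b)$. If $0\le q_a\le q$ and $v=\sum_aq_a$, then*
$$\sum_{a\ne b}q_aq_b(e^{\rho_{ab}}-1)\le Cqv\bigl(ne^{0.42L}+L^2e^{0.82L}\bigr).$$

**Proof** Write $w_a=w_{G_a}$ and $\phi_a=1-e^{-w_a}$. By (2),
$$\phi_a\phi_b\le\tfrac12(\phi_a^2+\phi_b^2)\le0.205\,(w_a+w_b).\tag{4}$$
As $\int w_a\,dm\le2L$, we always have $\rho_{ab}\le0.82L$.

Set $\tau=1/500$ and $T_a=\{w_a>\tau\}$, so that $m(T_a)\le2L/\tau$. For measurable $T\subseteq\Omega$, write $\ell_b(T)=\ell(G_b\cap T^2)$. Disjointness gives
$$\sum_b\ell_b(T_a)\le\tfrac12m(T_a)^2\le2L^2/\tau^2.$$
Call $(a,b)$ *exceptional* if $\ell_b(T_a)>1$. For each $a$, there are at most $CL^2$ such $b$. By symmetry, the terms for which $(a,b)$ or $(b,a)$ is exceptional contribute at most $CqvL^2e^{0.82L}$.

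Now suppose neither is exceptional, and put $T=T_a\cap T_b$. Then $\ell_a(T)\le1$ and $\ell_b(T)\le1$. The integral $\int_Tw_a\,dm$ counts edges inside $T$ twice and edges leaving $T$ once. Therefore
$$\int_Tw_a\,dm\le\ell(G_a)+\ell_a(T)\le L+1,$$
and likewise for $b$. By (4), the set $T$ contributes at most $0.41(L+1)$ to $\rho_{ab}$.

Outside $T$, one of $\phi_a,\phi_b$ is at most $\tau$, so $\phi_a\phi_b\le\tau(w_a+w_b)$. This region contributes at most $4\tau L=0.008L$. Altogether,
$$\rho_{ab}\le R:=0.42L+1.$$
Convexity gives $e^{\rho_{ab}}-1\le\rho_{ab}e^R/R$ for these pairs.

Finally, disjointness gives $\sum_bw_b\le n$ pointwise. For each $a$ it follows that
$$\sum_{b\ne a}\rho_{ab}\le\int w_a\sum_bw_b\,dm\le2Ln.$$
The remaining terms thus contribute at most $qv\cdot2Lne^R/R\le Cqvne^{0.42L}$. ∎

### 3.5 Monotone Chen–Stein approximation

The following is a case of Barbour et al. (1992, Corollary 2.C.4). We include its short derivation.

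**Lemma 3.4** *Let $J_a$ be finitely many indicators, all decreasing functions of one Poisson process. Put $Y=\sum_aJ_a$, $q_a=\mathbb EJ_a$ and $v=\mathbb EY>0$. Then*
$$d_{\rm TV}(Y,\mathrm{Po}(v))\le\min\{1,v^{-1}\}\Bigl(\sum_aq_a^2+\sum_{a\ne b}\operatorname{Cov}(J_a,J_b)\Bigr).$$

**Proof** Put $\theta=\min\{1,v^{-1}\}$. For every set $A$ of nonnegative integers, the equation
$$vg(k+1)-kg(k)=\mathbf 1_A(k)-\mathbb P(\mathrm{Po}(v)\in A)$$
has a solution with $|g(k+1)-g(k)|\le\theta$ for $k\ge1$ (Barbour et al., 1992, Lemma 1.1.1). With $Y_a=Y-J_a$,
$$\mathbb E[vg(Y+1)-Yg(Y)]=\sum_a\Bigl(q_a\mathbb E[g(Y+1)-g(Y_a+1)]-\operatorname{Cov}(J_a,g(Y_a+1))\Bigr).$$
The first part of each summand has absolute value at most $\theta q_a^2$. Both functions $k\mapsto\theta k\pm g(k+1)$ are nondecreasing. Harris's inequality therefore bounds the absolute value of the second part by $\theta\operatorname{Cov}(J_a,Y_a)$. ∎

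## 4 A Poisson variable below the missed-colour count

The count $Z_N$ need not be approximately Poisson. We instead retain a random subset of the missed colours, chosen so that their number is.

**Proposition 4.1 (Poisson minorant)** *Let $n>0$, and let $\Pi\sim\mathrm{Po}(n)$ be independent of the sample. Put*
$$\lambda=\frac{n^2}{2M},\qquad\nu=Me^{-\lambda},\qquad L=\lambda+2.$$
*For every $0<v\le(1+D(n)/70)\nu$, an extension of the probability space carries an integer variable $0\le Y\le Z_\Pi$ with*
$$\mathbb EY=v,\qquad\operatorname{Var}Y\le v(1+\varepsilon),\qquad d_{\rm TV}(Y,\mathrm{Po}(v))\le\varepsilon\min\{1,v\},$$
*where $\varepsilon=C(Lne^{-0.58\lambda}+L^3e^{-0.18\lambda})$. Moreover,*
$$\varepsilon\le CM^{-1/20}\quad\text{if }\lambda\ge0.99\ln M,\qquad\quad \varepsilon/\nu\le CM^{-1/20}\quad\text{if }\lambda\le\ln M+1.\tag{5}$$

**Proof** The points $X_1,\dots,X_\Pi$ form a Poisson process $\xi$ with intensity $m=n\mu$. The graphs $G_a=\chi^{-1}(a)$, $a\in[M]$, are pairwise disjoint. Write
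$$p_a=p(G_a),\qquad\gamma_a=\gamma(G_a),\qquad u_a=\lambda-\ell(G_a).$$
Since $\ell(G_a)=n^2\pi_a/2$, we have $D_a(n)=u_a^2+\gamma_a$, $u_a\le\lambda$ and $\sum_au_a\ge0$. Define
$$\psi_a=\max\Bigl\{0,\ 1+u_a+\tfrac1{70}\min\{1,D_a(n)\}\Bigr\}.$$
Then $\psi_a\le L$ and $\sum_a\psi_a\ge M(1+D(n)/70)$.

Let $S=\{a:\psi_a>0\}$. For $a\in S$ we have $u_a>-2$, and hence $\ell(G_a)\le L$. Inequality (1) for negative $u$, and Taylor's formula for positive $u$, give $e^u\ge1+u+\frac13\min\{1,u^2\}$. By Lemma 3.1 and $9e^2<70$,
$$e^\lambda p_a\ge e^{u_a}(1+\gamma_a/9)\ge1+u_a+\tfrac13\min\{1,u_a^2\}+\tfrac1{70}\gamma_a\ge\psi_a\qquad(a\in S).$$
Multiplying the numbers $e^{-\lambda}\psi_a$ by a common factor at most one, we obtain
$$0<q_a\le\min\{p_a,Le^{-\lambda}\}\quad(a\in S),\qquad\sum_{a\in S}q_a=v.$$

For each $a\in S$, adjoin to $\Omega$ a new atom of intensity $\ln(p_a/q_a)$. Let $J_a$ indicate that $\xi$ is $G_a$-free and that this atom receives no point. Put $Y=\sum_{a\in S}J_a$. Then $Y\le Z_\Pi$ and $\mathbb EJ_a=q_a$. Every $J_a$ is a decreasing function of the enlarged process.

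For $a\ne b$, Lemma 3.2 gives
$$\mathbb E[J_aJ_b]=q_aq_b\frac{p(G_a\cup G_b)}{p_ap_b}\le q_aq_be^{\rho(G_a,G_b)}.$$
Lemma 3.3 with $q=Le^{-\lambda}$ now yields
$$\sum_aq_a^2+\sum_{a\ne b}\operatorname{Cov}(J_a,J_b)\le v\varepsilon.$$
This proves the variance bound, and Lemma 3.4 gives the total-variation bound.

It remains to check (5). If $\lambda\ge0.99\ln M$, then $n=\sqrt{2M\lambda}\le\sqrt{2\lambda}\,e^{0.51\lambda}$. Hence $\varepsilon\le Ce^{-0.06\lambda}\le CM^{-1/20}$. If $\lambda\le\ln M+1$, then
$$\frac{\varepsilon}{\nu}=\frac CM\bigl(Lne^{0.42\lambda}+L^3e^{0.82\lambda}\bigr)\le C(\ln M+3)^3M^{-0.08}\le CM^{-1/20}.$$
∎

## 5 The universal threshold

**Theorem 5.1 (Lower bounds for every law)** *There is an absolute constant $C$ such that the following hold for all $M,N\ge2$, all colourings and all laws.*

(a) *If $\lambda_N\le\ln M$ and $0<\delta<1$, then*
$$\mathbb P\bigl(Z_N\le(1-\delta)\nu_N\bigr)\le C\delta^{-2}\bigl(\nu_N^{-1}+M^{-1/20}\bigr).$$

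(b) *If $0.99\ln M\le\lambda_N\le M^{1/10}$, then for every integer $k\ge0$,*
$$\mathbb P(Z_N\le k)\le\mathbb P(\mathrm{Po}(\nu_N)\le k)+CM^{-1/20}\min\{1,\nu_N\}.$$

**Proof** For bounded $M$, a large $C$ makes both bounds trivial. We may therefore assume that $M$ is large and, in both cases, that $\lambda_N\le M^{1/10}$. Then $N\le3M^{11/20}$.

Apply Proposition 4.1 with $n=N+M^{1/3}$ and $v=\nu$. We have
$$0\le\lambda-\lambda_N=\frac{2NM^{1/3}+M^{2/3}+N}{2M}\le CM^{-7/60},$$
so $(1-CM^{-7/60})\nu_N\le\nu\le\nu_N$. The Poisson Chernoff bound gives
$$\mathbb P(\Pi<N)\le\exp\Bigl(-\frac{M^{2/3}}{2n}\Bigr)\le\exp\bigl(-M^{7/60}/8\bigr)\le CM^{-1/20}\min\{1,\nu_N\}.\tag{6}$$
The last step uses $\nu_N\ge\exp(-M^{1/10})$ and $7/60>1/10$. On $\{\Pi\ge N\}$ we have $Y\le Z_\Pi\le Z_N$. Thus, for every $z$,
$$\mathbb P(Z_N\le z)\le\mathbb P(Y\le z)+\mathbb P(\Pi<N).\tag{7}$$

(a). The claim is trivial if $\delta\le M^{-1/40}$. Otherwise $\nu\ge(1-\delta/2)\nu_N$. By (5),
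$$\operatorname{Var}Y\le\nu_N+CM^{-1/20}\nu_N^2.$$
Chebyshev's inequality, with (6) and (7), proves the claim.

(b). By (5), $d_{\rm TV}(Y,\mathrm{Po}(\nu))\le CM^{-1/20}\min\{1,\nu_N\}$. Since $\nu_N\le M^{1/100}$, we also have
$$d_{\rm TV}(\mathrm{Po}(\nu),\mathrm{Po}(\nu_N))\le\nu_N-\nu\le CM^{-7/60}\nu_N\le CM^{-1/20}\min\{1,\nu_N\}.$$
Combine these estimates with (6) and (7). ∎

**Corollary 5.2 (Failure probability)** *For every colouring and every law, if $N\ge2$ and $\lambda_N\le M^{1/10}$, then*
$$\mathbb P(Z_N\ge1)\ge(1-CM^{-1/100})(1-e^{-\nu_N}).$$

**Proof** If $\lambda_N<0.99\ln M$, then $\nu_N>M^{1/100}$, and part (a) with $\delta=1/2$ applies. Otherwise use part (b) with $k=0$, together with $\min\{1,\nu_N\}\le2(1-e^{-\nu_N})$. ∎

**Theorem 5.3 (Attaining the profile)** *Consider any sequence of colourings and laws with $M\to\infty$ and $c_N\to c\in\mathbb R$.*

(a) *We have*
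$$\mathbb P(Z_N=0)\le\exp\bigl(-(1+D(N)/70)e^{-c}\bigr)+o(1).$$
*In particular, $\mathbb P(Z_N=0)\to\exp(-e^{-c})$ requires $D(N)\to0$.*

(b) *If $\max_aD_a(N)\to0$, then $Z_N\to\mathrm{Po}(e^{-c})$ in distribution.*

**Proof** (a). Take $n=N+M^{1/3}$ again. As $D(N)\le D(n)$, Proposition 4.1 permits $v=(1+D(N)/70)\nu$. Now $\nu\to e^{-c}$, and (5)–(7) give $\mathbb P(Z_N=0)\le e^{-v}+o(1)$.

(b). Take $n=N-M^{1/3}$ and $v=\nu$. Here $N=\Theta(\sqrt{M\ln M})$, so $\nu\to e^{-c}$. Proposition 4.1 gives $Y\to\mathrm{Po}(e^{-c})$. Since $\max_aD_a(n)\to0$, the upper bound in Lemma 3.1 gives
$$\mathbb EZ_\Pi=\sum_ap_a\le\sum_ae^{-\lambda+u_a+\gamma_a}=(1+o(1))\nu.$$
Therefore $\mathbb P(Z_\Pi\ne Y)\le\mathbb E(Z_\Pi-Y)\to0$.

Chebyshev's inequality gives $\mathbb P(\Pi>N)\le nM^{-2/3}\to0$. Hence $Z_N\le Y$ with probability tending to one, and
$$\liminf\mathbb P(Z_N\le k)\ge\mathbb P(\mathrm{Po}(e^{-c})\le k).$$
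Theorem 5.1(b) supplies the matching upper bound. ∎

## 6 Consequences for learning orthant directions

Return to the orthant colouring, with $M=2^{d-1}$. Given a target $\sigma^*$, a pair is *negative* if it is incomparable under $\sigma^*$. Let $\mathcal V_N^-$ be the set of directions consistent with the negative pairs of $A_N$. For a tie-free law, $\mathcal V_N^-=\{\pm\sigma^*\}$ exactly when every non-target class occurs.

We use two results of Pan (2026, Theorem 5.1(c) and Corollary 4.2) for product laws as $d\to\infty$:

- If $c_N\to c\in\mathbb R$, then $Z_N\to\mathrm{Po}(e^{-c})$.
- If $N^33^{-d}\to0$, then $\mathbb EZ_N\sim\nu_N$.

**Theorem 6.1 (Product laws are asymptotically optimal)** *Let $d\to\infty$, $N\ge2$ and $N^33^{-d}\to0$. For any sequence of targets, with infima over all tie-free laws on $\mathbb R^d$,*
$$\inf_\mu\mathbb P_\mu\bigl(\operatorname{Ant}(A_N)\ne\emptyset\bigr)\ \sim\ \inf_\mu\mathbb P_\mu\bigl(\mathcal V_N^-\ne\{\pm\sigma^*\}\bigr)\ \sim\ 1-e^{-\nu_N}.$$
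*Product laws attain both infima asymptotically.*

**Proof** The second event is contained in the first. For the lower bound, declare the target class uncoloured, leaving $M-1$ colours. The parameters become
$$\lambda'=\lambda_N\frac M{M-1},\qquad\nu'=(M-1)e^{-\lambda'}.$$
The hypothesis gives $\lambda'=O((3^{2/3}/2)^d)$. Since $3^{2/3}/2<2^{1/10}$, eventually $\lambda'\le(M-1)^{1/10}$. It follows also that $\nu'/\nu_N\to1$. Corollary 5.2 therefore bounds the second probability below by $(1-o(1))(1-e^{-\nu_N})$, uniformly in $\mu$.

For the upper bound, take a product law and pass to a subsequence on which $\nu_N$ converges in $[0,\infty]$. An infinite limit needs no argument. A finite positive limit is covered by the Poisson law above. If the limit is zero, then
$$\mathbb P(Z_N\ge1)\le\mathbb EZ_N\sim\nu_N\sim1-e^{-\nu_N}.$$
∎

**Corollary 6.2 (Optimal sample size)** *Fix $0<\delta<1$. Let $N$ be the least sample size at which some tie-free law identifies a given target from negative pairs with probability at least $1-\delta$. As $d\to\infty$,*
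$$\binom N2=2^{d-1}\Bigl((d-1)\ln2-\ln\ln\frac1{1-\delta}+o(1)\Bigr).$$

**Proof** Success is monotone in the sample size, and consecutive values of $\lambda_N$ differ by $o(1)$ in this range. Apply Theorem 6.1 with $c_N$ tending to a constant slightly below, and then slightly above, $-\ln\ln(1/(1-\delta))$. ∎

**Corollary 6.3 (Learning from all labels)** *Let $d\to\infty$ and $\lambda_N\to\lambda<\infty$. For any sequence of tie-free laws, the labels of all pairs identify a uniformly random target class, independent of the sample, with probability at most $1-e^{-\lambda}+o(1)$.*

**Proof** If the target is missed and $Z_N\ge2$, another missed class produces the same labels. Failure thus has probability at least $\mathbb E[Z_N\mathbf 1[Z_N\ge2]]/M$. By Theorem 5.1(a), this is at least $e^{-\lambda}-o(1)$. ∎

Product laws attain this value as well (Pan, 2026, Corollary 6.3).

**Corollary 6.4 (Optimal reflection-invariant laws)** *Let $\mu$ be tie-free and invariant under changing the sign of any coordinate. Let $r(x)$ be the probability that $X_1$ is comparable with $x$ in the usual product order. Along any sequence of such laws with $d\to\infty$ and $c_N\to c\in\mathbb R$,*
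$$\mathbb P(\operatorname{Ant}(A_N)=\emptyset)\to\exp(-e^{-c})\quad\Longleftrightarrow\quad N\,\mathbb E\min\{Nr(X_1),N^2r(X_1)^2\}\to0.$$

**Proof** Reflections act transitively on the classes. Hence $\pi_a=1/M$, and every $D_a(N)$ equals the expression on the right. Apply both parts of Theorem 5.3. ∎

## 7 Examples and limits of the bound

**Sums.** Colour a pair of elements of an abelian group of order $M$ by its sum. Suppose $M\to\infty$ and $c_N\to c$. By Corollary 5.2, under any law, the sums $X_i+X_j$ with $i<j\le N$ cover the group with probability at most $\exp(-e^{-c})+o(1)$. The uniform law has $D_a(N)\le N^3/M^2\to0$, so it attains this bound. Non-uniform i.i.d. sampling therefore cannot improve the threshold for a random additive basis of this kind.

**Dependence can be costly.** Let $X=Rs$, where $s$ is uniform on $\{-1,1\}^d$ and $R$ is independent and uniform on $(0,1)$. This law is tie-free and reflection-invariant. Each pair takes the class of its point with larger $R$, so at most $N-1$ classes occur. Equal class probabilities alone therefore do not suffice to attain the bound.

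**Ties must be excluded.** The points $0$ and $(1,0,\dots,0)$ are comparable under every direction. The uniform law on these two points removes every antichain direction with probability $1-2^{1-N}$.

**The sampling assumption is needed.** Take the union of $\{-1,1\}^{\lfloor d/2\rfloor}\times\{0\}$ and $\{0\}\times\{-1,1\}^{\lceil d/2\rceil}$, and perturb it slightly to remove ties. Differences between the two parts realise every sign vector, using $O(2^{d/2})$ points. The extra factor $\sqrt d$ in Corollary 6.2 is thus a cost of i.i.d. sampling.

## 8 Remaining questions

We do not know whether the coupon-collector bound holds for colourings of triples or larger tuples. At the threshold, our proof needs $Ne^{0.42\lambda}=M^{0.92+o(1)}$ to be smaller than $M$. For triples, a point belongs to about $M^{2/3}$ sampled tuples, so the same calculation would need a constant below $1/3$ in (2). The best constant there exceeds $0.4$.

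For laws without symmetry, a gap remains between the necessary condition $D(N)\to0$ and the sufficient condition $\max_aD_a(N)\to0$. Below the threshold, Theorem 5.1 gives only a polynomial upper bound on the probability of seeing every colour. The largest possible value of that probability is not determined here.
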